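# A Treewidth Trichotomy for Counting Projected Answer Sets over Finite Sets of Rule Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte and Hecher count the projected answer sets of a program of primal treewidth $k$ in time $2^{2^{O(e(k))}}$ times a polynomial, where $e(k)$ is $k$ for tight, $k\log k$ for head-cycle-free, and $2^k$ for disjunctive programs. We ask whether other kinds of rules lead to other exponents.

We consider programs built from constraints, rules with one head atom and no positive body, and copies of finitely many rule patterns. A pattern is a group of rules whose primal graph is complete. For every such class, closure properties of unfounded sets select one of the three exponents. This exponent is optimal up to a constant factor, unless all of #P is computable in subexponential time. One algorithm attains all the upper bounds without knowing the class.

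The same algorithm lowers the bound for body-cycle-free programs from triple to double exponential. On programs that are also head-cycle-free, it achieves the exponent of tight programs.

## 1 Introduction

In answer set programming (ASP), a problem is described by rules, and its solutions are the answer sets of these rules. Often only a set $P$ of atoms is of interest. The problem #PAs asks how many different sets $M\cap P$ arise from answer sets $M$.

Fichte and Hecher [10] solve #PAs by dynamic programming on a tree decomposition of the primal graph. Their first pass depends on whether the program is tight, head-cycle-free (HCF) or disjunctive. The resulting running times are $2^{2^{O(e(k))}}\cdot\mathrm{poly}(\|\Pi\|)$ with $e(k)=k$, $k\log k$ and $2^k$, respectively. Many ways of writing recursion fall between these classes. One may allow only one recursive body atom per rule, or allow head-cycles only inside a fixed group of rules. Does any such restriction have an exponent of its own? And must the counting algorithm know the restriction?

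For classes generated by finitely many rule patterns (Definition 1), we show that the answer to both questions is no. The lower bounds assume that #P is not computable in subexponential time. The proof has three parts.

1. We solve #PAs for arbitrary programs in time $2^{O(4^k\mu)}\cdot\mathrm{poly}(\|\Pi\|)$. Here $\mu$ is the largest number of answer sets that agree on a bag and of which no two can be recombined at that bag.
2. We bound $\mu$ by $2^{O(k)}$, $2^{O(k\log k)}$ or $2^{O(2^k)}$, according to closure properties of the patterns.
3. We prove a matching lower bound whenever the properties needed for a smaller exponent fail.

The upper bounds also improve the running times for established classes. Dual-normal and body-cycle-free programs may contain head-cycles, and we know of no earlier bound for them below the triple exponential one. They have exponent $k\log k$, and their consistency can be decided in time $2^{O(k\log k)}\cdot\mathrm{poly}(\|\Pi\|)$. Normal programs with at most one positive body atom per rule have exponent $k$, however long their cycles are.

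**Related Work.** Our first pass is a form of the algorithm of Jakl, Pichler and Woltran [13]. Hecher [12] proved that the exponent $k\log k$ is necessary for #PAs on normal programs under the exponential time hypothesis (ETH), by storing information in orders of derivation. Two of our gadgets use this idea. We avoid ETH, since refutations of it were announced in 2026; see [16]. Fandinno and Hecher [9] speed up consistency when bags meet each positive component in few atoms, which we do not assume.

Truszczyński [19] classified the classical complexity of ASP by the sizes of heads and bodies. Fichte, Truszczyński and Woltran [11] studied dual-normal programs and introduced body-cycle-free ones. Our properties $(\cup)$ and $(\cap)$ restate closure under here-intersection [8] and here-union [11].

Several tools come from elsewhere. Defining relations by identifying variables follows Schaefer [18] and Creignou and Hébrard [7]. The rank arguments follow Lovász [15] and Bodlaender et al. [5]. The contraction in Theorem 2(d) adapts Allamigeon's algorithm for directed hypergraphs [1]. Our second pass merges Myhill–Nerode classes, and we count these through induced matchings as Belmonte and Vatshelle [2] do.

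## 2 Preliminaries

**Basics and Combinatorics.** We identify sets with 0/1-vectors and write $\triangle$ for symmetric difference.

**Lemma 1** (cf. [15]). *Let $a_1,\dots,a_\mu,b_1,\dots,b_\mu$ be sequences of vectors in $\mathbb F_2^s$. If the concatenation of $a_i$ and $b_j$ is linearly independent exactly when $i=j$, then $\mu\le 2^s$.*

*Proof.* Let $\hat a_i$ and $\hat b_j$ be the exterior products of the sequences. Then $\hat a_i\wedge\hat b_j\ne0$ exactly when $i=j$. So the $\hat a_i$ are linearly independent in the exterior algebra, which has dimension $2^s$. ∎

**Computational Complexity.** Our lower bounds use the following hypothesis.

> **(H)** For some $\varepsilon>0$, some function in #P cannot be computed in time $O(2^{n^\varepsilon})$.

It follows from $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, and hence from the Satisfiability Hypothesis discussed in [16]. Counting independent sets in bipartite graphs is #P-complete under polynomial-time Turing reductions [17]. Under (H), it therefore cannot be done in time $2^{N^{o(1)}}$ for graphs with $N$ edges and no isolated vertices.

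**Answer Set Programming (ASP).** A *rule* $r$ has the form $H_r\leftarrow B_r^+,\neg B_r^-$ for finite sets of atoms, which may overlap and are not all empty. The head $H_r$ is read as a disjunction. A *program* $\Pi$ is a finite set of rules, with atoms $\mathrm{at}(\Pi)$ and size $\|\Pi\|$. A set $M$ satisfies $r$ if $M$ meets $H_r\cup B_r^-$ or $B_r^+\not\subseteq M$. The reduct $\Pi^M$ consists of the rules $H_r\leftarrow B_r^+$ with $B_r^-\cap M=\emptyset$.

For a model $M$ of $\Pi$, the family of *unfounded sets* (cf. [14]) is
$$\mathrm{Unf}(\Pi,M)=\{U\subseteq M : M\setminus U\models\Pi^M\}.$$
It always contains $\emptyset$, and $M$ is an *answer set* if it contains nothing else. We say that $r$ *supports* $U$ if $B_r^-\cap M=\emptyset$, $B_r^+\subseteq M\setminus U$ and $H_r\cap M\subseteq U$. Thus $U\subseteq M$ is unfounded exactly when no rule supports it. Since $M$ is a model, a rule supporting $U$ has a head atom in $U$.

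A rule is a *constraint* if $H_r=\emptyset$, and *atomic* if $|H_r|=1$ and $B_r^+=\emptyset$. The positive dependency digraph has an arc from each atom of $B_r^+$ to each atom of $H_r$. Its strongly connected components are the *components* of $\Pi$, and $\Pi$ is *tight* if the digraph is acyclic. Further classes are defined by a condition on every non-constraint rule $r$:

- *normal*: $|H_r|=1$;
- *dual-normal*: $|B_r^+|\le1$;
- *head-cycle-free (HCF)* [3]: no component contains two atoms of $H_r$;
- *body-cycle-free (BCF)*, cf. [11]: no component contains two atoms of $B_r^+$.

**Tree Decompositions (TDs).** The *primal graph* of $\Pi$ joins two atoms if they occur in a common rule. Its treewidth is denoted by $k$. We use rooted TDs $\mathcal T$ with bags $\chi(t)$. In a *nice* TD, the root and the leaves have empty bags, and every inner node introduces one atom, removes one atom, or joins two children with its own bag. A nice TD of width $k$ can be found in time $2^{O(k^3)}\mathrm{poly}(\|\Pi\|)$ [4], and one of width $O(k)$ in time $2^{O(k)}\mathrm{poly}(\|\Pi\|)$ [6]. Every clique lies in some bag.

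**Rule Patterns.** A pattern is a group of rules that is used as a single statement.

**Definition 1.** A *pattern* is a nonempty program whose primal graph is complete. A *copy* of it arises by substituting atoms for atoms, not necessarily injectively, and then adding the same set of *guard* atoms to every negative body. For a set $\mathcal G$ of patterns, a *$\mathcal G$-program* is a union of *pieces*. Each piece is a constraint, an atomic rule, or a copy of a pattern in $\mathcal G$.

Every single rule is a pattern. So classes given by bounds on heads and positive bodies, with constraints and negative bodies unrestricted, are of this form.

**Definition 2.** The *relations* of $\mathcal G$ are the families $\mathrm{Unf}(G,M)$, where $G\in\mathcal G$ and $M\subseteq\mathrm{at}(G)$ is a model of $G$. We say that $\mathcal G$ has property

- $(\cup)$, $(\cap)$ or $(\triangle)$ if every relation is closed under that operation;
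- $(\subseteq)$ if every relation is closed under subsets;
- $(\sqcup)$ if every relation is closed under unions of disjoint members;
- $(m)$ if every relation is closed under $U,V,W\mapsto U\cap(V\cup W)$.

The set $\mathcal G$ has *level 1* if it has $(\subseteq)$, or $(\triangle)$, or both $(m)$ and $(\sqcup)$. Otherwise it has *level 2* if it has $(\cup)$ or $(\cap)$, and *level 3* if it has neither.

**Example 1.** The pattern $a\leftarrow b$ has level 1. Each of $a\leftarrow b,c$ and $a\vee b\leftarrow c$ has level 2, and the set of both has level 3. Now consider
$$G_\oplus=\{a\vee b\vee c\leftarrow;\quad a\leftarrow b,c;\quad b\leftarrow a,c;\quad c\leftarrow a,b\}.$$
Its models are the three singletons, which are answer sets, and $\{a,b,c\}$, whose unfounded sets are its subsets of even size. So the single pattern $G_\oplus$ has level 1, despite its head-cycles. Taken as four separate patterns, its rules have level 3.

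**Counting Projected Answer Sets.** Given $\Pi$ and $P\subseteq\mathrm{at}(\Pi)$, the problem #PAs asks for $|\{M\cap P: M\text{ is an answer set of }\Pi\}|$. Put $e_1(k)=k$, $e_2(k)=k\log k$ and $e_3(k)=2^k$.

**Theorem 1 (Trichotomy).** *Let $\mathcal G$ be a finite set of patterns of level $\ell$. Then #PAs for $\mathcal G$-programs can be solved in time $2^{2^{O(e_\ell(k))}}\mathrm{poly}(\|\Pi\|)$, by an algorithm that does not depend on $\mathcal G$. Under (H), it cannot be solved in time $2^{2^{o(e_\ell(k))}}\mathrm{poly}(\|\Pi\|)$.*

The upper bound follows from Theorems 2 and 3, and the lower bound is Theorem 4. Statements marked ⋆ are proved in the appendix.

## 3 Dynamic Programming on TDs

Fix a node $t$. Let $\mathrm{at}_{\le t}$ be the union of the bags in the subtree of $t$. Put $\mathrm{at}_{<t}=\mathrm{at}_{\le t}\setminus\chi(t)$ and $\mathrm{at}_{\ge t}=\mathrm{at}(\Pi)\setminus\mathrm{at}_{<t}$. Let $\Pi_t$, $\Pi_{\le t}$ and $\Pi_{\ge t}$ consist of the rules whose atoms all lie in $\chi(t)$, $\mathrm{at}_{\le t}$ and $\mathrm{at}_{\ge t}$, respectively.

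A *split* at $t$ is a pair $\Pi_1\subseteq\Pi_{\le t}$, $\Pi_2\subseteq\Pi_{\ge t}$ with union $\Pi$. Unless stated otherwise, we use the split $\Pi_{\le t},\Pi_{\ge t}$.

A set $X\subseteq\mathrm{at}_{\le t}$ is *viable* if it is a model of $\Pi_1$ and every nonempty member of $\mathrm{Unf}(\Pi_1,X)$ meets $\chi(t)$. Its *row* is
$$\langle X\cap\chi(t),\ \{U\cap\chi(t):U\in\mathrm{Unf}(\Pi_1,X)\}\rangle .$$
Viable sets $Y\subseteq\mathrm{at}_{\ge t}$ and their *outer rows* are defined in the same way from $\Pi_2$. A row $\langle J,A\rangle$ *matches* an outer row $\langle J',B\rangle$ if $J=J'$ and $A\cap B=\{\emptyset\}$.

**Lemma 2.** *Fix any split at $t$, and let $X\subseteq\mathrm{at}_{\le t}$ and $Y\subseteq\mathrm{at}_{\ge t}$ agree on $\chi(t)$. Then $X\cup Y$ is an answer set if and only if $X$ and $Y$ are viable and their rows match.*

*Proof.* The set $X\cup Y$ is a model exactly when $X\models\Pi_1$ and $Y\models\Pi_2$. In that case, its unfounded sets are the unions $U_1\cup U_2$ of sets $U_1\in\mathrm{Unf}(\Pi_1,X)$ and $U_2\in\mathrm{Unf}(\Pi_2,Y)$ that agree on $\chi(t)$. Viability says that no nonempty such union avoids $\chi(t)$. Matching says that none meets $\chi(t)$. ∎

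> **Listing 1: The table $\tau(t)$, from the child tables $\tau_1,\tau_2$.**
>
> - *Leaf:* store $\langle\emptyset,\{\emptyset\}\rangle$.
> - *Introduce $a$:* for $\langle J,A\rangle\in\tau_1$ and $J'\in\{J,J\cup\{a\}\}$ with $J'\models\Pi_t$, store $\langle J',\{W\in\mathrm{Unf}(\Pi_t,J'):W\setminus\{a\}\in A\}\rangle$.
> - *Remove $a$:* for $\langle J,A\rangle\in\tau_1$ with $\{a\}\notin A$, store $\langle J\setminus\{a\},\{W\setminus\{a\}:W\in A\}\rangle$.
> - *Join:* for $\langle J,A_1\rangle\in\tau_1$ and $\langle J,A_2\rangle\in\tau_2$, store $\langle J,A_1\cap A_2\rangle$.

**Lemma 3** (cf. [13]). *On a nice TD of width $k$, Listing 1 computes at every node the rows of all viable sets, in total time $2^{O(2^k)}\mathrm{poly}(\|\Pi\|)$.*

*Proof.* The program $\Pi_{\le t}$ is the union of $\Pi_t$ and the programs $\Pi_{\le t'}$ of the children $t'$. So a set is a model, or is unfounded, exactly when its restrictions to these programs are. Hence the restrictions of a viable set are viable at the children. Conversely, a set with viable restrictions can fail to be viable in only two ways. It violates $\Pi_t$ at an introduce node, or one of its unfounded sets meets the child's bag exactly in the removed atom. The listing tests both and otherwise computes the new row. A table has at most $2^{k+1}2^{2^{k+1}}$ rows. ∎

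**Recombining Answer Sets.** The counting pass of [10] is exponential in the number of rows. Ours depends on the following quantity, which can be much smaller.

**Definition 3.** Answer sets $M_1,\dots,M_\mu$ are *uncrossable* at $t$ if they agree on $\chi(t)$ and, for all $i\neq j$, the set $(M_i\cap\mathrm{at}_{\le t})\cup(M_j\cap\mathrm{at}_{\ge t})$ is not an answer set. The *crossover number* $\mu(\Pi,\mathcal T)$ is the largest such $\mu$ over all nodes, or 1 if there is no answer set.

**Example 2.** Let $\Pi=\{p\vee p'\leftarrow;\ q\vee q'\leftarrow;\ a\leftarrow p;\ a\leftarrow q;\ \leftarrow\neg a\}$, with $\chi(t)=\{a\}$ and $\mathrm{at}_{<t}=\{p,p'\}$. The answer sets $\{p',a,q\}$ and $\{p,a,q'\}$ recombine to $\{p',a,q'\}$, in which $\{a\}$ is unfounded. The opposite recombination $\{p,a,q\}$ is an answer set, so the two are not uncrossable.

**Theorem 2.** *Let $\mathcal G$ be a possibly infinite set of patterns, $\Pi$ a $\mathcal G$-program, and $\mathcal T$ a TD with bags of size at most $s$. Then $\mu(\Pi,\mathcal T)$ is at most*

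- *(a) $2^{2^s}$ in every case;*
- *(b) $2^s$ if $\mathcal G$ has $(\subseteq)$ or $(\triangle)$;*
- *(c) $2^s s!$ if $\mathcal G$ has $(\cup)$;*
- *(d) $(2s+2)^{2s}$ if $\mathcal G$ has $(\cap)$;*
- *(e) (⋆) $(8h)^s$ if $\mathcal G$ has $(m)$ and $(\sqcup)$, and its patterns have at most $h\ge1$ atoms.*

*Proof.* Let $M_1,\dots,M_\mu$ be uncrossable at $t$, with common restriction $J$ to $\chi(t)$. Each piece is a clique and thus lies in a bag. So there is a split at $t$ in which both sides are unions of pieces. For this split, let $\langle J,A_i\rangle$ and $\langle J,B_i\rangle$ be the rows of $X_i=M_i\cap\mathrm{at}_{\le t}$ and $Y_i=M_i\cap\mathrm{at}_{\ge t}$. By Lemma 2,
$$A_i\cap B_j=\{\emptyset\}\iff i=j.\tag{1}$$

Consider the condition that one piece places on an unfounded subset $U$ of a model.

- A constraint, a copy with a true guard, and an atomic rule with a false body place none.
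- Any other atomic rule excludes its head from $U$.
- Any other copy requires the preimage of $U$ under the substitution to lie in a relation of $\mathcal G$.

Each of $(\subseteq)$, $(\triangle)$, $(\cup)$ and $(\cap)$ is preserved by substitution, by intersecting families, and by restricting their members to $\chi(t)$. So the $A_i$ and $B_i$ inherit these properties from $\mathcal G$.

(a) By (1), the families $A_i$ are distinct.

(b) Under $(\subseteq)$, we have $A_i\cap B_j=\{\emptyset\}$ exactly when $\bigcup A_i$ and $\bigcup B_j$ are disjoint. Hence the sets $\bigcup A_i\subseteq J$ are distinct. Under $(\triangle)$, the families are subspaces of $\mathbb F_2^J$, and Lemma 1 applies to their bases.

For (c) and (d), we assign to each $i$ a *record*. It determines a list of statements about a set $U\subseteq J$. Each statement is labelled $A$ or $B$, and holds for all members of $A_i$ or of $B_i$ accordingly. Together, the statements imply $U=\emptyset$. If $i$ and $j$ have the same record, then $A_i\cap B_j=\{\emptyset\}$ and so $i=j$. It therefore suffices to count records.

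(c) Start with $D=J$. While $D\ne\emptyset$, one of $A_i,B_i$ does not contain $D$. That family is closed under unions, so some $v\in D$ satisfies "$U\subseteq D$ implies $v\notin U$" for all its members $U$. Record the label and $v$, and delete $v$ from $D$. The statements imply $U=\emptyset$, and there are at most $2^s s!$ records.

(d) Suppose that a family closed under intersections does not contain $D$. If no member includes $D$, all members satisfy "$D\not\subseteq U$", which we write as $D\Rightarrow\bot$. Otherwise the least member including $D$ has an element $v\notin D$. Then all members satisfy "$D\subseteq U$ implies $v\in U$", which we write as $D\Rightarrow v$.

Maintain a partition of $J$ into blocks, initially singletons, and a stack of blocks, initially empty. Repeat the following until every block has been discarded. If the stack is empty, push the first undiscarded block in a fixed order. The top block $D$ is missing from $A_i$ or from $B_i$. Obtain a statement $D\Rightarrow v$ for that family, and record the label and $v\in J\cup\{\bot\}$. Then proceed as follows.

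- If $v=\bot$ or $v$ lies in a discarded block, pop and discard $D$.
- If $v$ lies in a block on the stack, merge that block with all blocks above it.
- Otherwise, push the block of $v$.

By induction, every $U$ satisfying the statements so far has three properties. It is a union of blocks, it avoids the discarded blocks, and with a block on the stack it includes all blocks above it. So at the end $U=\emptyset$.

At most $s$ steps push a block, and every other step decreases the number of undiscarded blocks. Hence there are at most $2s$ steps, each with at most $2s+2$ possible entries. The entries so far determine the current state, and in particular whether the procedure has ended. So there are at most $(2s+2)^{2s}$ records. ∎

Part (c) corresponds to the orderings stored in [10]. Parts (d) and (e) have no counterpart there.

**Consistency of Body-Cycle-Free Programs.** Tightness, HCF and BCF restrict rules only inside components. Since unfounded sets can be sought in single components [14], they reduce to restrictions on whole rules.

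**Lemma 4 (⋆).** *From $\Pi$ and $\mathcal T$ one can compute in polynomial time a program $\Pi'$ and a TD $\mathcal T'$ with bags of twice the size, such that the answer sets of $\Pi$ and $\Pi'$ are in bijection and $\mu(\Pi,\mathcal T)=\mu(\Pi',\mathcal T')$. If $\Pi$ is tight, then $\Pi'$ has only atomic rules and constraints. If $\Pi$ is HCF, then $\Pi'$ is normal. If $\Pi$ is BCF, then $\Pi'$ is dual-normal.*

A rule whose body is true in $M$ places the following condition on $U$: if $H_r\cap M\subseteq U$, then $U$ meets $B_r^+$. For a normal rule, this clause is preserved by unions. For a dual-normal rule it is a Horn clause, and so is preserved by intersections. Theorem 2(c) thus covers normal programs, and Theorem 2(d) covers dual-normal ones.

**Proposition 1.** *Whether a BCF program has an answer set can be decided in time $2^{O(k\log k)}\mathrm{poly}(\|\Pi\|)$.*

*Proof.* By Lemma 4, assume that $\Pi$ is dual-normal and that we have a nice TD of width $O(k)$. For a model $X$ of $\Pi_{\le t}$, the family $\mathrm{Unf}(\Pi_{\le t},X)$ is the solution set of a Horn formula. So we can test in polynomial time whether $X$ is viable and whether its row satisfies a statement $D\Rightarrow v$.

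Proceed bottom-up. The *candidates* at $t$ are the subsets of $\mathrm{at}_{\le t}$ whose restrictions to the children were kept. For each $J\subseteq\chi(t)$ and each possible record from the proof of Theorem 2(d), keep one viable candidate with restriction $J$ that satisfies all statements labelled $A$, if there is one. This keeps $2^{O(k\log k)}$ sets per node.

We claim that every answer set can be changed inside $\mathrm{at}_{<t}$ into an answer set whose restriction to $\mathrm{at}_{\le t}$ is kept. Applying the claim to the children in turn makes this restriction a candidate $X$. Take the record of the resulting answer set. Some set $X'$ was kept for this record, since $X$ qualifies. Its row matches the same outer row, so $X'$ can replace $X$ by Lemma 2. At the root, the viable sets are exactly the answer sets. ∎

## 4 Dynamic Programming for #PAs

Let $Q\subseteq P\cap\mathrm{at}_{\le t}$. Write $\rho_t(Q)$ for the set of rows of the viable sets $X$ with $X\cap P=Q$. The *signature* $\mathrm{sig}_t(Q)$ is the set of outer rows of viable sets that match some row in $\rho_t(Q)$. By Lemma 2,
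$$\mathrm{sig}_t(Q)=\{\text{outer row of }M\cap\mathrm{at}_{\ge t}\ :\ M\text{ is an answer set with }M\cap P\cap\mathrm{at}_{\le t}=Q\}.\tag{2}$$
The purging step of [10] deletes rows that take part in no answer set. We also merge all sets $Q$ whose rows match the same outer rows.

A signature can be computed in time $2^{O(2^k)}\mathrm{poly}(\|\Pi\|)$. For $\rho_t(Q)$, run Listing 1 with every introduced atom of $P$ fixed according to $Q$. For the outer rows, delete the proper descendants of $t$ and root the remaining TD at $t$. Make it nice while keeping the root bag $\chi(t)$, and run Listing 1 on $\Pi_{\ge t}$.

> **Listing 2: The table $\pi(t)$ of pairs $\langle Q,c\rangle$, from the child tables $\pi_1,\pi_2$.**
>
> 1. Form a list of pairs.
>    - *Leaf:* take $\langle\emptyset,1\rangle$.
>    - *Introduce $a\in P$:* take $\langle Q,c\rangle$ and $\langle Q\cup\{a\},c\rangle$ for each $\langle Q,c\rangle\in\pi_1$.
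>    - *Join:* take $\langle Q_1\cup Q_2,c_1c_2\rangle$ for all $\langle Q_1,c_1\rangle\in\pi_1$ and $\langle Q_2,c_2\rangle\in\pi_2$ such that $Q_1$ and $Q_2$ agree on $\chi(t)$.
>    - *Otherwise:* take the pairs of $\pi_1$.
> 2. Delete the pairs with $\mathrm{sig}_t(Q)=\emptyset$.
> 3. Replace each group of pairs with equal signature by one pair, consisting of one of their sets and the sum of their counters.
>
> At the root, output the sum of the counters.

**Theorem 3.** *Given any instance $(\Pi,P)$ and a nice TD $\mathcal T$ of width $k$, Listing 2 solves #PAs in time $2^{O(4^k\mu(\Pi,\mathcal T))}\mathrm{poly}(\|\Pi\|)$.*

*Proof.* We show by induction that $\pi(t)$ has one pair for each nonempty signature at $t$, and that its counter is the number of sets with this signature. This is clear at leaves.

Let $t'$ be a child of $t$, let $Q\subseteq P\cap\mathrm{at}_{\le t}$, and put $R=Q\cap\mathrm{at}_{\le t'}$. If $\mathrm{sig}_{t'}(R)$ is empty, then so is $\mathrm{sig}_t(Q)$, by (2).

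Otherwise, let $R'$ have the same signature at $t'$ as $R$. Then $R$ and $R'$ agree on $\chi(t')$. Put $Q'=(Q\setminus R)\cup R'$. By Lemma 2 at $t'$, an answer set with restriction $Q$ can be changed inside $\mathrm{at}_{<t'}$ into one with restriction $Q'$, and conversely. Such a change does not affect $\mathrm{at}_{\ge t}$. So $\mathrm{sig}_t(Q')=\mathrm{sig}_t(Q)$ by (2).

We may thus replace the restriction of $Q$ to each child by its stored representative without changing the signature of $Q$. Each counter in step 1 is the number of sets $Q$ that lead to the listed set in this way. This proves the induction step. At the root, (2) shows that the sets with nonempty signature are exactly the projected answer sets.

For the running time, we count signatures. Let $s=k+1$ and $\mu=\mu(\Pi,\mathcal T)$. Given $Q$, choose a minimal $\rho\subseteq\rho_t(Q)$ that matches the same outer rows as $\rho_t(Q)$. By minimality, every row of $\rho$ matches an outer row that no other row of $\rho$ matches. Choose viable sets realizing these pairs. By Lemma 2, the pairs with a common first entry $J$ yield uncrossable answer sets. Hence $|\rho|\le2^s\mu$.

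The set $\rho$ determines the signature, and there are at most $2^{s+2^s}$ rows. So the number of signatures is at most
$$(2^{s+2^s}+1)^{2^s\mu}=2^{O(4^k\mu)}.$$
Step 1 produces at most quadratically many pairs, and counters have at most $|P|+1$ bits. ∎

Theorems 2 and 3 give the upper bound in Theorem 1.

**Corollary 1.** *Listing 2 runs in time $2^{2^{O(k\log k)}}\mathrm{poly}(\|\Pi\|)$ on HCF programs and on BCF programs. On programs that are both HCF and BCF, it runs in time $2^{2^{O(k)}}\mathrm{poly}(\|\Pi\|)$.*

*Proof.* Bound $\mu$ by Lemma 4 and Theorem 2(c) or (d). In the last case, $\Pi'$ is a $\mathcal G$-program for the single pattern $a\leftarrow b$, and Theorem 2(e) applies with $h=2$. ∎

**Lower Bounds.** A *$\mathcal G$-formula* is a conjunction of conditions $x=0$ and of relations of $\mathcal G$ applied to Boolean variables, with repetitions allowed. Its primal graph joins variables that share a conjunct.

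**Lemma 5 (⋆).** *Fix a finite set $\mathcal G$ of level $\ell$. Given $N\ge2$, one can compute in time $\mathrm{poly}(N)$ a set $S$ of variables with $e_\ell(|S|)=O(\log N)$ and $\mathcal G$-formulas $\varphi_1,\dots,\varphi_N,\psi_1,\dots,\psi_N$ with the following properties.*

1. *Different formulas share only variables in $S$.*
2. *After deleting $S$, the primal graph of each formula has treewidth $O(1)$.*
3. *The formula $\varphi_i\wedge\psi_j$, over $S$ and its other variables, has only the all-zero solution exactly when $i=j$.*

**Theorem 4 (Lower Bound).** *Let $\mathcal G$ be a finite set of patterns of level $\ell$. Under (H), #PAs for $\mathcal G$-programs cannot be solved in time $2^{2^{o(e_\ell(k))}}\mathrm{poly}(\|\Pi\|)$.*

*Proof.* Take a bipartite graph with sides $V_1,V_2$, edges $1,\dots,N$ and no isolated vertices. Apply Lemma 5. We build a program in which each side selects an edge, and in which an answer set exists only if the two selections coincide.

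An atom $c$ is *free* if we add the rules $c\leftarrow\neg\bar c$ and $\bar c\leftarrow\neg c$ for a fresh atom $\bar c$. Take a free atom $p_v$ for each vertex $v$, and let $P$ consist of the atoms $p_v$.

For each side $d\in\{1,2\}$, list the edges so that those with the same endpoint in $V_d$ are consecutive. Take free atoms $o_{d,1},\dots,o_{d,N}$ and $q_{d,0},\dots,q_{d,N}$. Add constraints expressing the following:

- $q_{d,0}=0$ and $q_{d,N}=1$;
- $q_{d,n}=q_{d,n-1}+o_{d,i}$ as integers, where $i$ is the $n$-th edge of the list;
- $o_{d,i}$ implies $p_v$, where $v$ is the endpoint of $i$ in $V_d$.

So each side selects exactly one edge, and the atom of its endpoint on that side is true.

Regard the variables of the formulas as atoms. Add $\leftarrow\neg x$ for all $x\in S$, and add $\leftarrow f$ for a fresh atom $f$. Give $\varphi_i$ the guard $\bar o_{1,i}$ and $\psi_i$ the guard $\bar o_{2,i}$. Translate a formula with guard $g$ as follows.

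- For each of its variables $x\notin S$, add $\leftarrow\neg x,\neg g$.
- For a conjunct $x=0$, add $x\leftarrow\neg g$.
- For a conjunct that applies $\mathrm{Unf}(G,M)$, add a copy of $G$ with guard $g$. It maps the atoms of $M$ to the corresponding variables and all other atoms to $f$.

The result is a $\mathcal G$-program of size $\mathrm{poly}(N)$.

An answer set contains exactly one of $c,\bar c$ for each free atom $c$. Fix such a choice that satisfies the constraints and selects the edges $i$ and $j$. All formulas other than $\varphi_i$ and $\psi_j$ have true guards, so their variables outside $S$ are false in any answer set. The only candidate thus consists of the chosen atoms, $S$, and the variables of $\varphi_i$ and $\psi_j$.

This candidate is a model, because its preimage under each copy with a false guard is the model $M$ used for that copy. The chosen atoms are supported by their atomic rules and lie in no unfounded set. The unfounded sets are therefore exactly the solutions of $\varphi_i\wedge\psi_j$. So the candidate is an answer set exactly when $i=j$.

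It follows that the projected answer sets correspond to the vertex sets that contain both ends of some edge. Their number is $2^{|V_1|+|V_2|}$ minus the number of independent sets.

It remains to bound the treewidth. Delete $S\cup\{f\}$. For side $d$, take a path whose $n$-th bag contains $q_{d,n-1}$, $q_{d,n}$, $o_{d,i}$, $p_v$ and their barred atoms, where $i$ is the $n$-th edge and $v$ its endpoint in $V_d$. Attach to this bag a constant-width TD of the corresponding formula, with its guard added to all bags. Adding $S\cup\{f\}$ everywhere shows $k\le|S|+O(1)$, so $e_\ell(k)=O(\log N)$. The excluded running time would thus count independent sets in time $2^{N^{o(1)}}$, contrary to (H). ∎

Table 1 collects the consequences. Each class in it contains all $\mathcal G$-programs for some finite $\mathcal G$ of the corresponding level, so Theorem 4 applies.

| Programs | Upper bound on $e(k)$ from [10] | Optimal $e(k)$ under (H) |
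|---|---|---|
| tight | $k$ | $k$ |
| both HCF and BCF | $k\log k$ | $\boldsymbol{k}$ |
| $\{G_\oplus\}$-programs | $2^k$ | $\boldsymbol{k}$ |
| normal, HCF | $k\log k$ | $k\log k$ |
| dual-normal, BCF | $2^k$ | $\boldsymbol{k\log k}$ |
| disjunctive | $2^k$ | $2^k$ |

*Table 1: Running times $2^{2^{\Theta(e(k))}}\mathrm{poly}(\|\Pi\|)$ for #PAs. Bold entries are improved upper bounds.*

## 5 Conclusions

Under (H), the three exponents of Fichte and Hecher are the only ones that occur for finite sets of rule patterns. The exponent is decided by the unfounded sets that the patterns permit, and programs with head-cycles occur at all three levels. Since Listing 2 is the same at every level, it need not recognize the patterns in its input.

Finiteness of $\mathcal G$ is essential only in Theorem 2(e), because the lower bounds use finitely many relations. One case remains open: infinite sets that have level 1 solely through $(m)$ and $(\sqcup)$. As $(m)$ implies $(\cap)$, our results place their exponent between $k$ and $k\log k$. We have not determined it, and we have not optimized the constants in the exponents.

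## A Additional Resources

### A.1 Crossover Numbers: Proof of Theorem 2(e)

We keep the split and the notation of the proof of Theorem 2. The plan is to describe unfounded sets by a digraph, reduce their absence to reachability, and apply Lemma 1.

**Arcs and obstacles.** In a given model, each piece that restricts unfounded sets does so through a family $R$ over at most $h$ true atoms. This family contains $\emptyset$ and satisfies $(m)$ and $(\sqcup)$. Taking $V=W$ in $(m)$ shows that it is closed under intersections.

For an atom $a$ in some member of $R$, let $\mathrm{cl}(a)$ be the least member containing $a$. Draw arcs from $a$ to the other atoms of $\mathrm{cl}(a)$. Call a set *closed* if no arc leaves it. Every member of $R$ is closed. Conversely, a closed subset $F$ of a member $V$ is a member: it is the union of the members $\mathrm{cl}(a)\subseteq V$ with $a\in F$, and $(m)$ applies repeatedly.

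An *obstacle* is a minimal closed set that is not in $R$. Thus $R$ consists of the closed sets that include no obstacle. Every obstacle is connected when directions are ignored. Otherwise it would be a disjoint union of two smaller closed sets. These lie in $R$ by minimality, which contradicts $(\sqcup)$.

Let $\alpha_i$ consist of all arcs of the pieces of $\Pi_1$ in the model $X_i$. Define $\beta_j$ likewise from $\Pi_2$ and $Y_j$. We call these arcs, and the corresponding obstacles, *lower* and *upper*. Let $\Gamma_{ij}$ be the multidigraph on $X_i\cup Y_j$ with the arcs of $\alpha_i$ and $\beta_j$. The unfounded sets of $X_i\cup Y_j$ are the closed sets of $\Gamma_{ij}$ that include no lower obstacle of $i$ and no upper obstacle of $j$.

**Circulations.** Since $M_i$ is an answer set, each sink strongly connected component of $\Gamma_{ii}$ includes an obstacle. Choose one obstacle per sink component, and a spanning tree of it made of arcs of its own piece. For each of the at most $h-1$ tree arcs, choose a simple directed cycle through that arc inside the component. The sum of all chosen cycles is a nonnegative circulation $f_i$.

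The *profile* of $i$ lists, for each $v\in J$, the net outflow of $f_i$ at $v$ along lower arcs. At most $h-1$ chosen cycles pass through $v$, so there are at most $(2h-1)^s$ profiles.

Suppose that $i$ and $j$ have the same profile. Then $f_i$ on $\alpha_i$ and $f_j$ on $\beta_j$ together form a nonnegative circulation in $\Gamma_{ij}$. Every arc with positive flow lies on a directed cycle. So each chosen lower obstacle of $i$, and each chosen upper obstacle of $j$, lies inside one strongly connected component of $\Gamma_{ij}$. A closed set that meets such an obstacle includes it. This gives:

> (3) If a vertex reaches one of these obstacles in $\Gamma_{ij}$, it lies in no unfounded set of $X_i\cup Y_j$.

**Reachability.** Define *lower shortcuts* of $i$ on $J\cup\{\bot\}$. There is a shortcut $u\to v$ if $\alpha_i$ has a path from $u$ to $v\ne u$. There is a shortcut $u\to\bot$ if $\alpha_i$ has a possibly trivial path from $u$ to a chosen lower obstacle. Define *upper shortcuts* likewise.

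In $\Gamma_{ii}$, every vertex reaches a sink component and hence a chosen obstacle. Cutting these paths at the vertices of $J$ shows that every $u\in J$ reaches $\bot$ by shortcuts of $i$. Choose a spanning tree of shortcuts directed towards $\bot$. Let $I_i\subseteq J$ be the set of vertices whose outgoing tree arc is lower.

Now consider all indices with a fixed profile and a fixed set $I_i$. For two such indices $i,j$, the lower tree arcs of $i$ and the upper tree arcs of $j$ give each vertex of $J$ exactly one outgoing arc. Represent $u\to v$ by the vector $\mathbf 1_u+\mathbf 1_v\in\mathbb F_2^J$, where $\mathbf 1_\bot=0$. These vectors are independent exactly when the arcs contain no cycle, that is, when every vertex reaches $\bot$.

This holds for $i=j$. If it held for $i\ne j$, then by (3) no unfounded set of $X_i\cup Y_j$ would meet $J$, contrary to (1). By Lemma 1, there are at most $2^s$ such indices. Altogether, $\mu\le(2h-1)^s\cdot2^s\cdot2^s\le(8h)^s$. ∎

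### A.2 Components: Proof of Lemma 4

The program $\Pi'$ contains the constraints of $\Pi$ and a rule $\bar a\leftarrow\neg a$ for each atom $a$, where $\bar a$ is fresh. For each rule $r$ and each component $C$ that meets $H_r$, it contains the rule $r_C$ with

- head $H_r\cap C$;
- positive body $B_r^+\cap C$;
- negative body $B_r^-\cup(H_r\setminus C)\cup\{\bar a:a\in B_r^+\setminus C\}$.

Obtain $\mathcal T'$ by adding $\bar a$ to every bag that contains $a$. The syntactic claims follow from the definitions.

For $M\subseteq\mathrm{at}(\Pi)$, put $M'=M\cup\{\bar a:a\notin M\}$. Every answer set of $\Pi'$ has this form, and $M\models\Pi$ exactly when $M'\models\Pi'$. Assume that both are models. No unfounded set of $M'$ contains a barred atom. A set $U\subseteq M\cap C$ is supported by $r$ exactly when $r_C$ exists and supports it, and no other rule of $\Pi'$ can support it. So $M$ and $M'$ have the same unfounded sets inside each component.

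Order the components topologically, with positive bodies no later than heads. In either program, let $U$ be nonempty and unfounded, and let $C$ be the first component that it meets. A rule supporting $U\cap C$ has a head atom in $C$. Its positive body can therefore meet $U$ only inside $C$, so the rule would also support $U$. Hence $U\cap C$ is unfounded.

It follows that $M$ is an answer set exactly when $M'$ is. The map $M\mapsto M'$ preserves agreement on bags and commutes with recombination. So the crossover numbers are equal. ∎

### A.3 Lower Bounds: Proof of Lemma 5

A $\mathcal G$-formula *defines* a relation $R$ on a set $S$ of variables if two conditions hold. Its solutions, restricted to $S$, are exactly the members of $R$. And its only solution that vanishes on $S$ is the all-zero one.

Both conditions are preserved when a relation is replaced by a definition of it with fresh auxiliary variables. We may therefore use defined relations in further definitions. The constant 0 is available through an auxiliary variable.

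**Lemma 6.**

- *(a) If $\mathcal G$ lacks $(\subseteq)$, then $x=y$ is definable.*
- *(b) If $\mathcal G$ lacks $(\sqcup)$, then $\neg(x\wedge y)$ is definable.*
- *(c) If $\mathcal G$ has $(\cup)$ and lacks $(\cap)$, then $x\to y$ and $z\to x\vee y$ are definable.*
- *(d) If $\mathcal G$ has $(\cap)$ and lacks $(m)$, then $x\to y$ and $K(z,x,y,w)=(x\vee y\vee w\to z)\wedge(x\wedge y\to w)$ are definable.*
- *(e) If $\mathcal G$ lacks $(\cup)$, $(\cap)$ and $(\triangle)$, then $x\to y$, $\neg(x\wedge y)$ and $z\to x\vee y$ are definable.*

*Proof.* In each substitution below, coordinates that are not mentioned receive 0.

(a) Take a relation $R$ and sets $U\subset V$ with $V\in R$ and $U\notin R$. Substitute $x$ on $U$ and $y$ on $V\setminus U$. The result contains $00$ and $11$ but not $10$. Conjoin it with its mirror image.

(b) Take disjoint $U,V\in R$ with $U\cup V\notin R$. Substitute $x$ on $U$ and $y$ on $V$.

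For (c) and (e), the *collapse* of $R$ at $U,V\in R$ is the relation $T(x,y,z)$ obtained by substituting $x$ on $U\setminus V$, $y$ on $V\setminus U$ and $z$ on $U\cap V$. It contains $000$, $101$ and $011$. It contains $001$, $111$ or $110$ exactly when $R$ contains $U\cap V$, $U\cup V$ or $U\triangle V$, respectively. If $001\notin T$ and implication is definable, then
$$T(x',y',z)\wedge(x'\to x)\wedge(y'\to y)\tag{4}$$
defines $z\to x\vee y$.

(c) Take a collapse with $001\notin T$. By $(\cup)$, it contains $111$. If $100\in T$, then $T(q,0,p)$ defines $p\to q$. Otherwise $T(p,q,q)$ does. Now use (4).

(d) Take $U,V,W\in R$ with $U\cap(V\cup W)\notin R$. By $(\cap)$, we may replace $V$ and $W$ by their intersections with $U$. Substitute $z$ on $V\cap W$, $x$ on $V\setminus W$, $y$ on $W\setminus V$ and $w$ on $U\setminus(V\cup W)$. The resulting relation $R'(z,x,y,w)$ is closed under intersections. It contains $0000$, $1000$, $1100$, $1010$ and $1111$, but not $1110$.

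If $0011\notin R'$, then $R'(q,q,p,p)$ defines $p\to q$. If $0101\notin R'$, then $R'(q,p,q,p)$ does. Otherwise $0001\in R'$ by intersection, and $R'(p,p,p,q)$ does. Finally, $K$ is defined by
$$R'(z,x,y,w')\wedge(w'\to w)\wedge(x\to z)\wedge(y\to z)\wedge(w\to z).$$

(e) Conjoin three collapses that omit $001$, $111$ and $110$, respectively, together with their images under exchanging $x$ and $y$. The result $T$ consists of $000$, $101$, $011$, and either both or neither of $100$ and $010$.

In the first case, $T(q,0,p)$ defines $p\to q$ and $T(x,y,0)$ defines $\neg(x\wedge y)$. In the second case, $T$ states $z=x+y$ over the integers. With an auxiliary variable $w$, the formula $T(p,w,q)$ then defines $p\to q$, and $T(x,y,w)$ defines $\neg(x\wedge y)$. In both formulas, $w$ vanishes when the other variables do. Now use (4). ∎

*Proof of Lemma 5.* We write the formulas with the relations of Lemma 6, each replaced by a fixed definition. By the second condition on definitions, it suffices to check property 3 on $S$.

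**Level 1.** Let $r=\lceil\log_2N\rceil$ and $|S|=2r$. Choose distinct $r$-element sets $I_1,\dots,I_N\subseteq S$. Let $\varphi_i$ set all variables of $S\setminus I_i$ to 0, and let $\psi_j$ set all variables of $I_j$ to 0. The solutions of $\varphi_i\wedge\psi_j$ are the subsets of $I_i\setminus I_j$, and this difference is empty exactly when $i=j$.

**Level 2.** Let $r$ be least with $r!\ge N$, so that $r\log r=O(\log N)$. Put $S=\{a_1,\dots,a_r,b_1,\dots,b_r\}$, and index the formulas by $N$ permutations of $\{1,\dots,r\}$. For $\pi\ne\sigma$, let $d$ be the first position where they differ. Then $d<r$ and $\sigma(d)\notin\{\pi(1),\dots,\pi(d)\}$. There are three cases.

*Case 1: $\mathcal G$ lacks $(\cap)$.* Then it has $(\cup)$. By Lemma 6(c), we can take
$$\varphi_\pi=\bigwedge_{i\le r}(a_{\pi(i)}\to b_i),\qquad \psi_\sigma=(b_1=0)\wedge\bigwedge_{i<r}(b_{i+1}\to b_i\vee a_{\sigma(i)}).$$
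If $\pi=\sigma$, then $b_1,a_{\pi(1)},b_2,\dots,a_{\pi(r)}$ are forced to 0 in turn. Otherwise, setting $b_i$ and $a_{\pi(i)}$ to 1 exactly for $i>d$ gives a nonzero solution.

*Case 2: $\mathcal G$ has $(\cap)$ and lacks $(m)$.* By Lemma 6(d), we can take
$$\varphi_\pi=\bigwedge_{x\in S}(x\to b_1)\wedge\bigwedge_{i\le r}(b_i\to a_{\pi(i)}),\qquad \psi_\sigma=(b_r=0)\wedge\bigwedge_{i<r}K(b_1,b_i,a_{\sigma(i)},b_{i+1}).$$
A nonzero solution has $b_1=1$. If $\pi=\sigma$, this forces $a_{\pi(1)},b_2,\dots,b_r$ to 1 in turn, a contradiction. Otherwise, setting $b_i$ and $a_{\pi(i)}$ to 1 exactly for $i\le d$ gives a nonzero solution.

*Case 3: $\mathcal G$ has $(m)$.* As it does not have level 1, it lacks $(\sqcup)$ and $(\subseteq)$. By Lemma 6(a) and (b), we can take
$$\varphi_\pi=\bigwedge_{i\le r}(b_i=a_{\pi(i)}),\qquad\psi_\sigma=\bigwedge_{i\le r}\neg(b_i\wedge a_{\sigma(i)}).$$
If $\pi=\sigma$, all variables are 0. Otherwise $\{b_d,a_{\pi(d)}\}$ is a solution.

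At levels 1 and 2, deleting $S$ leaves connected components of constant size.

**Level 3.** Here Lemma 6(e) applies. Every relation $\{\emptyset,U_1,\dots,U_n\}$ on $S$, with the $U_i$ nonempty, is defined by the following conjuncts with auxiliary variables $c_i$ and $y_i$:

- $c_i\to x$ for $x\in U_i$, and $\neg(c_i\wedge x)$ for $x\in S\setminus U_i$;
- $x\to y_1$ for all $x\in S$;
- $y_i\to c_i\vee y_{i+1}$ for $i\le n$, and $y_{n+1}=0$.

Indeed, a solution that is nonzero on $S$ has some $c_i=1$, and then equals $U_i$ on $S$. The set $U_i$ extends to a solution by adding $c_i$ and $y_1,\dots,y_i$. A solution that vanishes on $S$ has all $c_i=0$, and hence all $y_i=0$. After deleting $S$, the primal graph is a chain with constant-size attachments, so it has constant treewidth.

Let $L=\lceil\log_2N\rceil$, and choose $S$ smallest with $2^{|S|}>2L$. Then $2^{|S|}=O(\log N)$. Choose distinct families $F_1,\dots,F_N$, each consisting of $L$ nonempty subsets of $S$. Let $\varphi_i$ define $F_i\cup\{\emptyset\}$, and let $\psi_j$ define $2^S\setminus F_j$. The nonzero common solutions on $S$ are the members of $F_i\setminus F_j$. This difference is empty exactly when $i=j$. ∎
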